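# Stable partial realizations of linear switched systems: a feedback approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time linear switched system with finitely many modes shares its Markov parameters up to any order $N$ with some stable system. We ask how many states that stable system needs. For each of four notions of stability, the least dimension equals $\delta N+c$ for all sufficiently large $N$. Here $\delta$ is the least number of mode-independent actuators through which some realization of the given system, not necessarily minimal, can be stabilized by mode-dependent state feedback. For three of the notions we express $\delta$ through the minimal realization. For the fourth, stability under arbitrary switching, we determine when $\delta$ equals the state dimension. We also show that it can be proportional to the state dimension on an open set of two-mode systems. The main tool is a decomposition of partial realizations of high order into a complete realization and a feedback loop.

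## 1 Introduction

**The main objective of the paper**

Petreczky and van Schuppen [15] showed that when three adjacent Hankel sub-matrices have equal rank, their entries determine a minimal partial realization uniquely up to isomorphism. They also gave an example in which this model differs from the system that produced the data.

Suppose that the model is unstable, and that it keeps predicting the Markov parameters correctly up to a high order $N$. The plant may nevertheless be stable. *How many states must it then have?*

**The class of linear switched systems**

A linear switched system (LSS) consists of finitely many continuous-time linear systems on a common state space. An external signal selects the active one. We consider four increasingly strong requirements: stable modes, stable convex combinations of modes, stability under arbitrary switching, and quadratic stability.

**Motivation**

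Finitely many Markov parameters cannot prove instability unless the dimension of the plant is bounded. The question above asks for the trade-off between this bound and the amount of data. It also measures the cost of imposing stability on a moment-matching model.

**Contribution of the paper**

Let the given behavior have a minimal LSS realization of dimension $n$.

- **Growth of stable partial realizations.** For each of the four notions, the least dimension of a stable $N$-partial realization is eventually an arithmetic progression in $N$. Its difference, which we call the *slope*, is the least number of actuators needed to stabilize some complete realization (Theorem 2).
- **Values of the slope.** For three notions the slope is determined on the minimal realization (Theorem 3). For the three stronger notions, an eigenvector condition characterizes slope $n$, and deciding whether the slope is smaller than $n$ is $\exists\mathbb R$-complete (Theorem 4).
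- **Effects of switching.** Passing from one notion to the next can multiply the slope by a factor of order $n$. Moreover, one redundant state can reduce the number of actuators needed under arbitrary switching from $n-1$ to $1$ (Theorem 5).

We do not bound the order at which the progression starts. For arbitrary switching we do not obtain a general formula for the slope in terms of the minimal realization alone.

**Feedback approach**

A partial realization of high order has a long chain of reachability subspaces. At every middle step of this chain, it can be cut open into a complete realization and a feedback loop. The width of the loop is the jump in dimension at that step. Conversely, a fast lag inserted into the loop preserves stability and matches one more order. Applying the second operation to the narrowest cut gives the exact progression.

**Related work**

For linear systems, stability of partial realizations was studied by Kalman [9] and by Byrnes and Lindquist [6]. See also [1,3] for stable interpolation and stable Padé-type models. For an unstable scalar linear system, the estimate $N+O(1)$ follows from the classical theory [8].

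Partial realizations of LSSs are constructed from Hankel matrices in [15] and by projection in [2]. The recent paper [14] characterizes, in discrete time, the behaviors having a stable *complete* realization, which corresponds to slope zero. To our knowledge, the following are new.

1. The exact eventual formula for the least stable dimension, even for one mode.
2. The identification of its slope for switched systems, and the results on the values of that slope.

Several ingredients are borrowed. Robustness against fast actuator lags is a standard idea of singular perturbation theory [10]. The criterion for quadratic stabilizability comes from Finsler's lemma [5]. Enlarged state spaces are used for switching stabilization in [4]. Our two-mode example rests on the familiar fact that generic matrices are dimension expanders; see [11] for this notion.

**Outline of the paper**

Sections 2 and 3 explain the problem informally and by example. Sections 4 and 5 contain the definitions and the realization theory we need. Section 6 states the results, Section 7 proves them, and Section 8 discusses them. The technical tools are developed in Appendices A and B.

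## 2 Informal problem formulation

**The linear case**

All Markov parameters of $1/(s-1)$ equal $1$. Stabilize this system by feedback with gain $2$, and pass the feedback through $N$ lags. The resulting transfer function is
$$\Big(s-1+2\prod_{i=1}^N(1+s/\lambda_i)^{-1}\Big)^{-1}.$$
It is stable if the lags are fast enough. It differs from $1/(s-1)$ by $O(s^{-N-2})$, so its Markov parameters of orders $0,\dots,N$ still equal $1$. Each lag hides the feedback for one more order, at the cost of one state.

**The switched case**

If $d$ signals are fed back, the same construction costs $d$ states per order. We may also enlarge the realization before closing the loop, since this adds only a constant to the dimension. Our main theorem says that no other construction has a lower cost per order.

## 3 Numerical example

This section uses the results of Section 6. Put
$$\Theta_t=\begin{bmatrix}3&-t\\ t&1\end{bmatrix},\qquad B_q=e_q,\qquad C_q=e_q^T\qquad(q=1,2).$$
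Let $\Sigma_+$ have the modes $\Theta_2,\Theta_3$, and let $\Sigma_-$ have the modes $\Theta_2,\Theta_{-3}$. Both start at zero and are minimal. Corresponding modes have the same eigenvalues $2\pm i\sqrt{t^2-1}$. For both systems, the smallest $N$-partial realization with Hurwitz modes has $N+2$ states.

In $\Sigma_+$, add the feedback $-(4+t)x_1-2x_2$ to the first state equation. With $\xi=x_1+x_2$ and zero external input,
$$\tfrac12\big(\xi^2+x_2^2\big)^{\displaystyle\cdot}=-\xi^2-(t-1)x_2^2 .$$
One actuator therefore gives quadratic stability, and $N+2$ states suffice for all four notions.

In $\Sigma_-$, the matrix $\Theta_{\sin 2\varphi}$ is a convex combination of the modes for every $\varphi$. It has the eigenvector $(\cos\varphi,\sin\varphi)^T$, with eigenvalue $1+2\cos^2\varphi>0$. By Theorems 2 and 4, the least dimension is exactly $2N+2$ for each of the three stronger notions.

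## 4 Linear switched systems

### 4.1 Notation

The set of modes is $Q=\{1,\dots,D\}$. For a word $w=q_1\cdots q_k$ over $Q$ and a tuple $A=(A_q)_{q\in Q}$, write $|w|=k$ and $A_w=A_{q_k}\cdots A_{q_1}$. The empty word gives the identity.

Let $\Delta\subset\mathbb R^D$ be the probability simplex. For $\alpha\in\Delta$, put $A(\alpha)=\sum_q\alpha_qA_q$. The Euclidean norm is $|\cdot|$, and $\sigma_k$ denotes the $k$th largest singular value. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

### 4.2 Definition and stability

An LSS is a system
$$\dot x=A_{q(t)}x+B_{q(t)}u,\qquad y=C_{q(t)}x,$$
with real matrices and a piecewise-constant switching signal $q(\cdot)$.

**Definition 1 (Stability).** A tuple $F=(F_q)$ is called

- *mo-stable* if every mode $F_q$ is Hurwitz;
- *av-stable* if every average $F(\alpha)$, $\alpha\in\Delta$, is Hurwitz;
- *sw-stable* if there are $M,\beta>0$ such that $\|e^{t_kF_{q_k}}\cdots e^{t_1F_{q_1}}\|\le Me^{-\beta(t_1+\dots+t_k)}$ for all $k$, all $q_i\in Q$ and all $t_i\ge0$;
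- *qu-stable* if there is $P\succ0$ such that $F_q^TP+PF_q\prec0$ for all $q$.

An LSS has one of these properties if its tuple of state matrices does. The symbol $*$ stands for any of the four.

We have qu $\Rightarrow$ sw $\Rightarrow$ av $\Rightarrow$ mo, the middle implication by the Lie–Trotter formula. If $F$ is sw-stable, let $W(x)$ be the supremum of $e^{\beta\sum t_i}|e^{t_kF_{q_k}}\cdots e^{t_1F_{q_1}}x|$ over all switching sequences. Then $W$ is a norm, and
$$W(e^{tF_q}x)\le e^{-\beta t}W(x)\qquad(t\ge0,\ q\in Q).\tag{1}$$

## 5 Overview of realization theory for LSSs

Let $\Phi$ be an indexed family of input-output maps with a generalized kernel representation in the sense of [15]. Every family generated by an LSS has one. A candidate realization of $\Phi$ is an LSS together with an initial state for each member of $\Phi$.

We encode a candidate as a triple $(A,b,C)$. The family $b=(b_j)_{j\in J}$ lists the initial states and the columns of all the $B_q$. The matrix $C$ stacks the $C_q$. Every triple of the appropriate sizes arises in this way.

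The Markov parameters of $\Phi$ form a family of vector-valued formal power series $S_j$, $j\in J$. The triple is a *complete realization* of $\Phi$ if and only if
$$S_j(w)=CA_wb_j\tag{2}$$
for all $j$ and $w$ [15, Lemma 1]. It is an *$N$-partial realization* if (2) holds for $|w|\le N$. The Hankel sub-matrix $H_{K,L}$ has the block $S_j(wv)$ in row $v$ and column $(w,j)$, where $|v|\le K$ and $|w|\le L$.

**Theorem 1 ([13,15]).**

1. A complete realization is minimal if and only if it is reachable and observable. That is, the vectors $A_wb_j$ span the state space, and $\bigcap_v\ker CA_v=0$. All minimal realizations are isomorphic. If their dimension is $n$, then $\operatorname{rank}H_{n-1,n-1}=n$.
2. Suppose that $H_{k,k}$, $H_{k+1,k}$ and $H_{k,k+1}$ have the same rank $n$ for some $k\ge1$. Then the minimal $(2k+1)$-partial realization is unique up to isomorphism. It is reachable, observable and of dimension $n$.

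**Standing assumption.** From now on, $\Phi$ has a minimal realization $(A,b,C)$ of dimension $n\ge1$. Let $\nu\le n-1$ be the least nonnegative integer with $\operatorname{rank}H_{\nu,\nu}=n$. Since $H_{\nu,\nu}$ factors through $\mathbb R^n$,
$$\operatorname{Span}\{A_wb_j: |w|\le\nu,\ j\in J\}=\mathbb R^n,\qquad \bigcap_{|v|\le\nu}\ker CA_v=0.\tag{3}$$

## 6 Main results of the paper

The proofs of the results of this section are given in Section 7.

### 6.1 Stable partial-realization problem

**Problem 1.** Let $s_*(N)$ be the least dimension of a $*$-stable $N$-partial realization of $\Phi$. Determine how $s_*(N)$ grows with $N$.

**Definition 2 (Actuator number and slope).** For a tuple $\tilde A$, let $a_*(\tilde A)$ be the least $d\ge0$ such that $(\tilde A_q+GK_q)_{q\in Q}$ is $*$-stable for some matrix $G$ with $d$ columns and some matrices $K_q$. Put
$$\delta_*=\min\{a_*(\tilde A):(\tilde A,\tilde b,\tilde C)\text{ is a complete realization of }\Phi\}.$$

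The matrix $G$ is chosen freely and has no relation to the $B_q$, but it may not depend on the mode. Taking $\tilde A=A$, $G=I$ and $K_q=-A_q-I$ gives the last of the inequalities
$$\delta_{\rm mo}\le\delta_{\rm av}\le\delta_{\rm sw}\le\delta_{\rm qu}\le n.\tag{4}$$

By Lemma 1 in Appendix A, $\delta_*$ depends only on the tuple $A$. Every tuple belongs to some minimal realization, for instance the one with $B_q=C_q=I$. We may therefore speak of the slopes of a tuple.

### 6.2 Solution of the stable partial-realization problem

**Theorem 2 (Growth of stable partial realizations).** For each of the four notions of stability, the following hold.

1. $s_*(N)\ge n+\delta_*(N-2\nu)$ for all $N\ge2\nu$.
2. If the minimum in Definition 2 is attained in dimension $\tilde n$, then $s_*(N)\le\tilde n+\delta_*N$ for all $N\ge0$.
3. There are integers $c_*$ and $N_*$ such that
$$s_*(N)=\delta_*N+c_*\qquad\text{for all }N\ge N_*.$$

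The first part can be applied to an unknown plant.

**Corollary 1 (Partial versus complete realization).** Let a family $\Phi'$ satisfy the rank condition of Theorem 1(2) at $k$, with rank $n\ge1$. Let $\Sigma$ be the resulting partial realization, and let $\delta_*$ be its slope. If $\Sigma$ reproduces the Markov parameters of $\Phi'$ up to order $N\ge2k$, then every $*$-stable realization of $\Phi'$ has at least $n+\delta_*(N-2k)$ states.

### 6.3 Values of the slope

**Theorem 3 (Slopes from the minimal realization).**

1. $\displaystyle\delta_{\rm mo}=a_{\rm mo}(A)=\max_{q\in Q}\ \max_{\operatorname{Re}s\ge0}\dim_{\mathbb C}\ker(sI-A_q)$.
2. $\delta_{\rm av}$ is the least $d$ for which there is a continuous map $G:\Delta\to\mathbb R^{n\times d}$ such that every pair $(A(\alpha),G(\alpha))$ is stabilizable.
3. $\delta_{\rm qu}=a_{\rm qu}(A)$. This number is the least codimension of a subspace of $\mathbb R^n$ on which, for some $P\succ0$, all the forms $x^TPA_qx$ are negative definite.

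For $*\in\{\mathrm{mo},\mathrm{qu}\}$ we may thus take $\tilde n=n$, which gives $n-2\nu\delta_*\le c_*\le n$. If in addition $\nu=0$, then $s_*(N)=n+\delta_*N$ for every $N$. For a single mode the four notions coincide, and Part 1 gives the slope.

**Theorem 4 (Largest slope).** For $*\in\{\mathrm{av},\mathrm{sw},\mathrm{qu}\}$, the following are equivalent.

1. $\delta_*=n$.
2. Every nonzero $x\in\mathbb R^n$ satisfies $A(\alpha)x=sx$ for some $\alpha\in\Delta$ and some real $s\ge0$.
3. There are no $x,p\in\mathbb R^n$ with $p^Tx>0$ and $p^TA_qx<0$ for all $q$.

For rational tuples, with $n$ and $D$ part of the input, deciding whether $\delta_*<n$ is complete for the existential theory of the reals $\exists\mathbb R$. In particular, it is NP-hard.

**Remark 1 (Planar systems).** Stability under arbitrary switching passes to invariant subspaces and quotients. By Lemma 1, $\delta_{\rm sw}=0$ therefore holds exactly when $A$ is sw-stable. For $n=2$, an unstable tuple has $\delta_{\rm sw}=2$ if it satisfies condition 2 of Theorem 4, and $\delta_{\rm sw}=1$ otherwise.

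**Theorem 5 (Gaps between the slopes).** Let $n\ge2$.

1. There is a finite tuple with $\delta_{\rm mo}=1$ and $\delta_{\rm av}=n$.
2. There is a nonempty open set of pairs $(A_1,A_2)$ on which
$$\delta_{\rm av}\le2\qquad\text{and}\qquad\delta_{\rm sw}\ge\big(1-1/\sqrt2\big)\lfloor n/2\rfloor .$$
3. There is a finite tuple with $\delta_{\rm sw}=1$ and $\delta_{\rm qu}=a_{\rm sw}(A)=n-1$. The value $\delta_{\rm sw}=1$ is attained by a realization of dimension $n+1$.

In Parts 1 and 3 the number of modes depends on $n$. Part 2 has no linear counterpart, because a single matrix with simple eigenvalues has slope at most one. Part 3 shows that non-minimal realizations cannot be omitted from Definition 2.

## 7 Proof of the main results

This section uses Lemmas 1–5 of the appendices, whose proofs do not depend on it.

### 7.1 Proof of the growth theorem

*Proof of Theorem 2.* We drop the subscript $*$.

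**Proof of Part 1.** Take a stable $N$-partial realization of dimension $s(N)$. Let $\mathcal R_i$ be its reachability subspaces, as in Appendix A, and put $d_i=\dim\mathcal R_{i+1}-\dim\mathcal R_i$.

For $\nu\le i<N-\nu$, Lemma 3 presents this realization as a complete realization under feedback through $d_i$ actuators. Hence $d_i\ge\delta$. Lemma 1 gives $\dim\mathcal R_\nu\ge n$, so
$$s(N)\ \ge\ n+\sum_{i=\nu}^{N-\nu-1}d_i\ \ge\ n+\delta(N-2\nu).\tag{5}$$

**Proof of Part 2.** The given realization and its feedback form a stable loop of width $\delta$ and type $(0,0)$. Applying Lemma 4 $N$ times gives a stable loop of type $(0,N)$ and dimension $\tilde n+\delta N$. By Lemma 2, its closed-loop system is an $N$-partial realization.

**Proof of Part 3.** Let $N>\tilde n-n+2\nu(\delta+1)$. If every $d_i$ in (5) exceeded $\delta$, then
$$s(N)\ge n+(\delta+1)(N-2\nu)>\tilde n+\delta N,$$
contrary to Part 2. So $d_i=\delta$ for some $i$ with $\nu\le i<N-\nu$.

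Lemma 3 gives a stable loop of width $\delta$, type $(i,N-i)$ and dimension $s(N)$. Lemma 4 turns it into a stable loop of type $(i,N-i+1)$ and dimension $s(N)+\delta$. By Lemma 2,
$$s(N+1)\le s(N)+\delta.$$
The integers $s(N)-\delta N$ are therefore eventually nonincreasing. They are bounded below by Part 1, so they are eventually constant. ∎

*Proof of Corollary 1.* The system $\Sigma$ is a minimal realization of the family $\Phi$ that it generates. The matrices $H_{k,k}$ of $\Phi$ and $\Phi'$ coincide, so $\nu\le k$. Every realization of $\Phi'$ is an $N$-partial realization of $\Phi$. Apply Theorem 2(1). ∎

### 7.2 Proofs of the results on the slope

*Proof of Theorem 3.* For the lower bounds, take a complete realization and a $*$-stable tuple $F_q=\tilde A_q+GK_q$, where $G$ has $d$ columns. By Lemma 1, there are an $\tilde A$-invariant subspace $\mathcal R$ and a surjection $\pi:\mathcal R\to\mathbb R^n$ with $\pi\tilde A_q=A_q\pi$ on $\mathcal R$.

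**Proof of Part 1.** Let $\operatorname{Re}s\ge0$, and work over $\mathbb C$. Since $sI-F_q$ is invertible, $K_q$ is injective on $\ker(sI-\tilde A_q)$. The restriction of $sI-\tilde A_q$ to $\mathcal R$ thus has kernel, and hence cokernel, of dimension at most $d$. The map $\pi$ sends this cokernel onto that of $sI-A_q$. This proves the lower bound.

Conversely, let $d$ be the maximum in the statement. For each $q$ and each eigenvalue $s$ of $A_q$ with $\operatorname{Re}s\ge0$, some $d$ standard basis vectors complete $sI-A_q$ to a matrix of rank $n$. So $[\,sI-A_q\ \ G\,]$ has rank $n$ for generic real $G\in\mathbb R^{n\times d}$. A single $G$ meets these finitely many conditions. By the Hautus test, all pairs $(A_q,G)$ are then stabilizable.

**Proof of Part 2.** A continuous family of stabilizable pairs $(X,Y)$ has a continuous stabilizing gain. One may take $-Y^TP$, where $P$ is the stabilizing solution of $X^TP+PX-PYY^TP+I=0$, since $P$ depends continuously on the pair [7]. The dual statement holds for detectable pairs.

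The pair $(K(\alpha)|_{\mathcal R},\tilde A(\alpha)|_{\mathcal R})$ is detectable, because an eigenvector in the kernel of $K(\alpha)$ is also an eigenvector of $F(\alpha)$. So there is a continuous family $L(\alpha):\mathbb R^d\to\mathcal R$ for which $(\tilde A(\alpha)+L(\alpha)K(\alpha))|_{\mathcal R}$ is Hurwitz.

Suppose that a nonzero row vector $\ell$ satisfies $\ell A(\alpha)=s\ell$ and $\ell\pi L(\alpha)=0$. Then $\ell\pi$ is a left eigenvector of that Hurwitz map, so $\operatorname{Re}s<0$. Hence every pair $(A(\alpha),\pi L(\alpha))$ is stabilizable, which proves the lower bound.

Conversely, let $G(\alpha)$ be as in the statement. The case $d=0$ is trivial, so let $d\ge1$. Choose a continuous $K(\alpha)$ such that $A+GK$ is Hurwitz on $\Delta$. By uniform approximation we may assume that $G$ and $K$ are polynomial. Multiplying monomials by powers of $\sum_q\alpha_q$ makes both homogeneous of the same degree $r\ge1$.

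A homogeneous matrix polynomial of positive degree is the product of $[\alpha_1I\ \cdots\ \alpha_DI]$ and a homogeneous matrix polynomial of degree one less. By induction,
$$G=M_1\cdots M_r,\qquad K=M_{r+1}\cdots M_{2r},\qquad M_i(\alpha)=\sum_q\alpha_qM_{i,q}.$$
Consider the switched system
$$\dot x=A_qx+z_1,\qquad \dot z_i=\lambda(M_{i,q}z_{i+1}-z_i)\quad(1\le i\le2r),\qquad z_{2r+1}:=x.\tag{6}$$

If its average at $\alpha$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$, then $s$ is an eigenvalue of
$$A(\alpha)+(1+s/\lambda)^{-2r}G(\alpha)K(\alpha).$$
Since $|1+s/\lambda|\ge1$, such $s$ are bounded uniformly in $\alpha$ and $\lambda>0$. If they existed for arbitrarily large $\lambda$, a convergent subsequence would contradict the Hurwitz property of $A+GK$. So (6) is av-stable for large $\lambda$.

The variable $z_{r+1}$ has $d$ components. The term $\lambda M_{r+1,q}z_{r+2}$ is therefore a feedback through $d$ mode-independent actuators. After this term is removed, the subspace $z_1=\dots=z_{r+1}=0$ is invariant, and on it $\dot x=A_qx$. Lemma 1 gives $\delta_{\rm av}\le d$.

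**Proof of Part 3.** Choose an inner product with $\langle z,F_qz\rangle<0$ for all $q$ and all $z\ne0$. Let $Z$ be the orthogonal complement of $\ker\pi$ in $\mathcal R$. Transporting the inner product by $\pi|_Z$ gives $P\succ0$ such that
$$\langle z,z'\rangle=(\pi z)^TP\,\pi z'\qquad(z\in Z,\ z'\in\mathcal R).$$
If $0\ne z\in Z$ is orthogonal to $\operatorname{Im}G$ and $x=\pi z$, then
$$x^TPA_qx=\langle z,\tilde A_qz\rangle=\langle z,F_qz\rangle<0.$$
So all the forms are negative definite on a subspace of codimension at most $d$.

Conversely, let all the forms be negative definite on $\ker K$, where $K$ has $d$ rows. By compactness of the unit sphere, for large $\theta$ we have $x^TPA_qx-\theta|Kx|^2<0$ for all $q$ and all $x\ne0$. Thus $(A_q-\theta P^{-1}K^TK)$ is qu-stable, and $a_{\rm qu}(A)\le d$. ∎

*Proof of Theorem 4.*

**Proof of 1 ⇒ 3.** Suppose that such $x$ and $p$ exist. The matrix
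$$P=\frac{pp^T}{p^Tx}+I-\frac{xx^T}{|x|^2}$$
is positive definite and satisfies $Px=p$. Theorem 3(3), applied to the line through $x$, gives $\delta_{\rm qu}\le n-1$. By (4), $\delta_*<n$.

**Proof of 3 ⇒ 2.** Suppose that condition 2 fails at $x$. The compact convex set $\{A(\alpha)x:\alpha\in\Delta\}$ then misses the closed ray $[0,\infty)x$. Strict separation gives $p$ with $p^TA_qx<0\le p^Tx$ for all $q$. For small $\varepsilon>0$, the pair $x$, $p+\varepsilon x$ violates condition 3.

**Proof of 2 ⇒ 1.** By (4), it suffices to exclude $d=\delta_{\rm av}<n$. In that case, Theorem 3(2) and the continuous choice of gains give continuous $G(\alpha)$ and $K(\alpha)$, of inner dimension $d$, such that $M=A+GK$ is Hurwitz on $\Delta$. By compactness and growth in $s$, there is $\varepsilon>0$ such that
$$|(sI-M(\alpha))x|\ge\varepsilon\qquad(|x|=1,\ s\ge0,\ \alpha\in\Delta).\tag{7}$$

For a unit vector $x$, consider the pairs $(\alpha,s)\in\Delta\times[0,\infty)$ with $|(sI-A(\alpha))x|<\varepsilon$. They form a nonempty convex set. The inequality is open in $x$ and unchanged under $x\mapsto-x$. A partition of unity on projective space therefore gives continuous even functions $\alpha(x)$ and $s(x)$ that satisfy it.

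The map $x\mapsto K(\alpha(x))x$ from $S^{n-1}$ to $\mathbb R^d$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero. At that zero, $M(\alpha(x))x=A(\alpha(x))x$, which contradicts (7).

**Proof of the complexity statement.** Condition 3 shows membership in $\exists\mathbb R$. For hardness we use realizability of simple order types, which is $\exists\mathbb R$-complete by work of Mnëv and Shor; see [12]. An instance consists of signs $\chi_{ijk}\in\{\pm1\}$ for $1\le i<j<k\le r$. It asks for points $(x_i,p_i)\in\mathbb R^2$ such that
$$\chi_{ijk}\det\begin{bmatrix}1&x_i&p_i\\1&x_j&p_j\\1&x_k&p_k\end{bmatrix}>0\qquad\text{for all }i<j<k.$$

Each determinant is a bilinear form $p^TM_{ijk}x$ with an integer matrix. Take $n=r+1$ and the modes $\operatorname{diag}(-\chi_{ijk}M_{ijk},0)$. The last coordinates of $x$ and $p$ do not affect $p^TA_qx$, and they can always be chosen so that $p^Tx>0$. Hence the instance is realizable exactly when $\delta_*<n$. ∎

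*Proof of Theorem 5.*

**Proof of Part 1.** Take the modes $-I+ve_j^T$, where $1\le j\le n$, $v\in\{\pm1\}^n$ and $v_j=1$. Each has the simple eigenvalue $0$, and its other eigenvalues equal $-1$. Thus $\delta_{\rm mo}=1$.

Any nonzero $x$ can be scaled so that $x_j=1=\max_i|x_i|$ for some $j$. Then $-I+xe_j^T$ is a convex combination of modes, and it annihilates $x$. Theorem 4 gives $\delta_{\rm av}=n$.

**Proof of Part 2.** Let $h=\lfloor n/2\rfloor$, and let $d$ be the largest integer below $(1-1/\sqrt2)h$. We use the function $\eta_d$ of Appendix B.

A pair $U$ has $\eta_d(U)=0$ exactly when, for some $h$-dimensional subspace $E$, both induced maps $E\to\mathbb R^n/E$ have rank at most $d$. For fixed $E$, this condition has codimension $2(h-d)(n-h-d)$. By the choice of $d$, this exceeds $h(n-h)$, the dimension of the Grassmannian. The zero set of $\eta_d$ is therefore semialgebraic of positive codimension.

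Choose invertible $U_1,U_2$ outside this set, and scale them so that $\eta_d(U)>n$. Put $A_q=I-U_q^{-1}$. By continuity of $\eta_d$ and Lemma 5, $\delta_{\rm sw}\ge d+1$ on a neighborhood of $A$.

It remains to prove $\delta_{\rm av}\le2$ on a dense open set. The matrices with an eigenvalue of geometric multiplicity at least two form a closed algebraic set of codimension at least three. Hence the segment from $A_1$ to $A_2$ avoids this set for a dense open set of pairs.

Fix such a pair. For each $\alpha$, the matrices $G\in\mathbb R^{n\times2}$ for which $(A(\alpha),G)$ is uncontrollable form a finite union of subspaces of codimension at least two, by the Hautus test. Since $\Delta$ is an interval, the union over $\alpha$ is semialgebraic of positive codimension. Any $G$ outside this union gives $\delta_{\rm av}\le2$ by Theorem 3(2).

**Proof of Part 3.** We first construct the modes. Choose vectors $v_1,\dots,v_r$ such that the norm $|p|_\circ=\max_j|p^Tv_j|$ is very close to the Euclidean norm. Every plane through the origin then cuts its unit ball in a polygon lying between two nearly equal circles. We can thus arrange that all these polygons have at least $2(n-1)$ edges.

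After a small generic perturbation, any $n-1$ vectors $v_i\pm v_j$ formed from pairwise disjoint pairs of indices are linearly independent. Changing signs if necessary, fix a vector $c$ with $c^Tv_j>0$ for all $j$. Put
$$\Omega_j=\{p:\ p^Tv_j=1,\ |p^Tv_i|<1\text{ for }i\ne j\}.$$

We claim that every plane through the origin meets some $\Omega_j$. Otherwise, at the midpoint of each edge of its polygon, at least two indices $i,j$ satisfy $|p^Tv_i|=|p^Tv_j|=1$. Both functionals are then constant along that edge, so one of $v_i\pm v_j$ is orthogonal to the plane. An index can occur in this way for only one pair of opposite edges. We obtain $n-1$ independent vectors orthogonal to a plane, which is impossible.

If a plane contains $p\in\Omega_j$, choose a polytope in $\Omega_j$ that is a neighborhood of $p$ in the hyperplane containing $\Omega_j$. All nearby planes meet this polytope. By compactness, finitely many such polytopes together meet all planes. The modes are the matrices
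$$A_q=-I+v_jp^T,$$
where $p\in\Omega_j$ is a vertex of one of these polytopes. Each mode is singular, so $\delta_{\rm sw}\ge\delta_{\rm mo}\ge1$.

Let $G$ have at most $n-2$ columns. Then $(\operatorname{Im}G)^\perp$ contains a plane, and hence a point $p\in\Omega_j$ of one of the polytopes. For a suitable $\alpha$ we have $A(\alpha)=-I+v_jp^T$. It follows that $p^T(A(\alpha)+GK(\alpha))=0$ for any gains $K_q$. Therefore $a_{\rm sw}(A)\ge n-1$.

Next, choose $\theta>0$ so small that $|p-\theta c|_\circ<1$ for each of the finitely many vertices $p$. For $A_q=-I+v_jp^T$, put $L_q=-\theta v_j$. Then
$$A_q^T+cL_q^T=-I+(p-\theta c)v_j^T,$$
and the last term has operator norm less than one with respect to $|\cdot|_\circ$. This tuple is therefore sw-stable.

Apply Lemma 4(1) to it and transpose, which preserves sw-stability. For large $\lambda$ we obtain the sw-stable tuple
$$\begin{bmatrix}A_q&\lambda L_q\\c^T&-\lambda\end{bmatrix}=\begin{bmatrix}A_q&\lambda L_q\\0&-\lambda\end{bmatrix}+e_{n+1}\begin{bmatrix}c^T&0\end{bmatrix}.$$
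The first tuple on the right restricts to $A$ on an invariant subspace. By Lemma 1, $\delta_{\rm sw}=1$, and this value is attained in dimension $n+1$.

Finally, $\delta_{\rm sw}<n$ implies $\delta_{\rm qu}<n$ by Theorem 4. Hence
$$n-1\le a_{\rm sw}(A)\le a_{\rm qu}(A)=\delta_{\rm qu}\le n-1. \qquad ∎$$

## 8 Discussion and conclusions

For large $N$, each further order of agreement with an unstable LSS costs a stable system the same number of states. That number is an actuator count.

**Systems identification**

Suppose that the plant is known to have at most $n_0$ states, and that the model in Corollary 1 has slope $\delta_*\ge1$. Agreement up to an order $N>2k+(n_0-n)/\delta_*$ proves that the plant is not $*$-stable. By Theorem 2(2), this threshold is optimal up to an additive constant depending only on the model and on $k$. The conclusion presupposes exact Markov parameters.

**Model reduction**

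Imposing a common quadratic Lyapunov function is a convenient way to enforce stability. Theorem 5(3) shows that it can multiply the dimension of a moment-matching model by a factor tending to $n-1$. The realizations constructed here use large gains, and we make no claim about their conditioning.

**Open problems**

The proof of Theorem 2 gives no bound on $N_*$, and in general it locates $c_*$ only within an interval. We also do not know how large a realization is needed to attain $\delta_{\rm sw}$. Lemmas 1–3 are algebraic, so the lower bound carries over to discrete time. The proof of Lemma 4 does not, because a unit delay cannot be made fast.

## Appendix A. Partial realizations as feedback loops

### A.1 Definitions and statements

For a triple $(A',b',C')$, define the reachability subspaces
$$\mathcal R_i=\operatorname{Span}\{A'_wb'_j:|w|\le i,\ j\in J\},\qquad\mathcal R_{-1}=0.$$

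**Lemma 1 (Comparison with the minimal realization).**

1. Let $(A',b',C')$ be an $N$-partial realization with $N\ge2\nu$. There is a linear map $\pi:\mathcal R_{N-\nu}\to\mathbb R^n$ such that $\pi\mathcal R_\nu=\mathbb R^n$, $\pi b'_j=b_j$, and $\pi A'_q=A_q\pi$ on $\mathcal R_{N-\nu-1}$. Moreover,
$$C'A'_vz=CA_v\pi z\qquad(z\in\mathcal R_i,\ i\le N-\nu,\ |v|\le N-i).\tag{8}$$
2. A tuple $\tilde A$ belongs to some complete realization if and only if it has an invariant subspace $\mathcal R$ with a linear surjection $\pi:\mathcal R\to\mathbb R^n$ such that $\pi\tilde A_q=A_q\pi$ on $\mathcal R$ for all $q$.

**Definition 3 (Loop).** A *loop of width $d$ and type $(k,l)$* consists of a complete realization $(\tilde A,\tilde b,\tilde C)$, a matrix $G$ with $d$ columns, and matrices $K_q$, such that for all $q$ and $j$,
$$K_q\tilde A_w\tilde b_j=0\quad(|w|<k),\qquad \tilde C\tilde A_vG=0\quad(|v|<l).$$
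Its *closed-loop system* is the triple $((\tilde A_q+GK_q)_q,\tilde b,\tilde C)$. The loop is $*$-stable if this system is.

In words, the feedback cannot see the initial vectors for $k$ orders, and the output cannot see the actuators for $l$ orders.

**Lemma 2 (Closing a loop).** The closed-loop system of a loop of type $(k,l)$ is a $(k+l)$-partial realization.

**Lemma 3 (Cutting a partial realization).** Let $(A',b',C')$ be an $N$-partial realization, and let $\nu\le i<N-\nu$. Then it is the closed-loop system of a loop of type $(i,N-i)$ and width $\dim\mathcal R_{i+1}-\dim\mathcal R_i$.

**Lemma 4 (Inserting a lag).**

1. If $(\tilde A_q+GK_q)_q$ is $*$-stable, then for all sufficiently large $\lambda$ so is the tuple
$$\begin{bmatrix}\tilde A_q&G\\\lambda K_q&-\lambda I\end{bmatrix}.\tag{9}$$
2. A $*$-stable loop of width $d$ and type $(k,l)$ yields a $*$-stable loop of width $d$ and type $(k,l+1)$ with $d$ more states.

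### A.2 Proof of the auxiliary results

*Proof of Lemma 1.* Define $\pi(A'_wb'_j)=A_wb_j$ for $|w|\le N-\nu$. To see that this is well defined, suppose that a finite sum $\sum c_{w,j}A'_wb'_j$ of such vectors vanishes. For $|v|\le\nu$,
$$CA_v\sum c_{w,j}A_wb_j=\sum c_{w,j}S_j(wv)=C'A'_v\sum c_{w,j}A'_wb'_j=0.$$
By (3), $\sum c_{w,j}A_wb_j=0$. Also by (3), $\pi\mathcal R_\nu=\mathbb R^n$. The remaining identities hold on the spanning vectors, and hence by linearity.

A complete realization is $N$-partial for every $N$. It therefore has such a map $\pi$ on the invariant subspace $\mathcal R=\bigcup_i\mathcal R_i$. Conversely, given $\mathcal R$ and $\pi$, choose $\tilde b_j\in\pi^{-1}(b_j)$, and let $\tilde C$ be a linear extension of $C\pi$. Then $\tilde C\tilde A_w\tilde b_j=CA_wb_j$ for all $w$ and $j$. ∎

*Proof of Lemma 2.* Expand a closed-loop Markov parameter of order $r$. The term without any factor $GK_q$ is the corresponding Markov parameter of $\Phi$. Every other term begins with $\tilde C\tilde A_vG$ and ends with $K_q\tilde A_w\tilde b_j$, where $|v|+|w|+1\le r$. If $r\le k+l$, then $|v|<l$ or $|w|<k$, and the term vanishes. ∎

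*Proof of Lemma 3.* The map $\pi$ of Lemma 1 is defined on $\mathcal R_{i+1}$ and is already surjective on $\mathcal R_i$. So there is a matrix $G$ with independent columns such that
$$\mathcal R_{i+1}=\mathcal R_i\oplus\operatorname{Im}G,\qquad\pi G=0.$$
For $z\in\mathcal R_i$, let $GK_qz$ be the component of $A'_qz$ in $\operatorname{Im}G$. Extend $K_q$ linearly to the whole state space, and put $\tilde A_q=A'_q-GK_q$.

The subspace $\mathcal R_i$ is invariant under $\tilde A$ and contains all $b'_j$. On it we have $\pi\tilde A_q=\pi A'_q=A_q\pi$ and $C'=C\pi$. Hence $C'\tilde A_wb'_j=CA_wb_j$ for every word $w$. Thus $(\tilde A,b',C')$ is a complete realization.

Each $K_q$ vanishes on $\mathcal R_{i-1}$. By induction, $\tilde A_wb'_j=A'_wb'_j$ for $|w|\le i$. Therefore $K_q\tilde A_wb'_j=0$ for $|w|<i$.

Finally, (8) gives $C'A'_vG=CA_v\pi G=0$ for $|v|<N-i$. Substitute $\tilde A_q=A'_q-GK_q$ in $C'\tilde A_vG$. Every resulting term begins with $C'A'_{v'}G$ for some $v'$ with $|v'|\le|v|$. Hence $C'\tilde A_vG=0$ for $|v|<N-i$. ∎

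*Proof of Lemma 4.*

**Proof of Part 1.** Put $F_q=\tilde A_q+GK_q$, and let $(x,z)$ be the state of (9). In the mode-independent coordinates $\zeta=z/\lambda$ and $\xi=x+G\zeta$, the dynamics are
$$\dot\xi=F_q\xi-F_qG\zeta,\qquad\dot\zeta=K_q\xi-K_qG\zeta-\lambda\zeta.\tag{10}$$
Only the last term depends on $\lambda$. Below, $c>0$ denotes a constant independent of $\lambda$ and of the mode or average.

For av-stability, let $\alpha$ range over $\Delta$. For mo- and qu-stability, let it range over the vertices of $\Delta$. Choose a continuous $P(\alpha)\succ0$ with
$$F(\alpha)^TP(\alpha)+P(\alpha)F(\alpha)\preceq-I.$$
In the quadratic case take $P$ constant, and in the other two cases solve the Lyapunov equation. Along the average of (10) at $\alpha$, the derivative of $\xi^TP(\alpha)\xi+|\zeta|^2$ is at most
$$-|\xi|^2+c|\xi||\zeta|+(c-2\lambda)|\zeta|^2.$$
This is negative definite for large $\lambda$, which settles these three cases.

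For sw-stability, take $W$ and $\beta$ from (1), and put $V=W(\xi)+\varepsilon|\zeta|$. In every mode, the upper right derivative of $V$ along (10) is at most
$$-\beta W(\xi)+c|\zeta|+\varepsilon\big(cW(\xi)+(c-\lambda)|\zeta|\big).$$
With $\varepsilon=\beta/(2c)$ and $\lambda$ large, this is at most $-\beta V/2$. Hence (9) is sw-stable.

**Proof of Part 2.** Put
$$\hat A_q=\begin{bmatrix}\tilde A_q&G\\0&-\lambda I\end{bmatrix},\quad\hat b_j=\begin{bmatrix}\tilde b_j\\0\end{bmatrix},\quad\hat C=\begin{bmatrix}\tilde C&0\end{bmatrix},\quad\hat G=\begin{bmatrix}0\\I\end{bmatrix},\quad\hat K_q=\begin{bmatrix}\lambda K_q&0\end{bmatrix}.$$
The triple $(\hat A,\hat b,\hat C)$ is a complete realization, and $\hat K_q\hat A_w\hat b_j=\lambda K_q\tilde A_w\tilde b_j$ vanishes for $|w|<k$.

The matrix $\hat C\hat A_v\hat G$ is a linear combination of matrices $\tilde C\tilde A_{v'}G$ with $|v'|<|v|$. It therefore vanishes for $|v|<l+1$. The closed-loop tuple is (9), which is $*$-stable for large $\lambda$. ∎

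## Appendix B. A lower bound on the slope under arbitrary switching

Let $h=\lfloor n/2\rfloor$ and $0\le d<h$. Write $\Pi_E$ for the orthogonal projection onto a subspace $E$. For a tuple $U$ of $n\times n$ matrices, define
$$\eta_d(U)=\min_{\dim E=h}\ \max_{q\in Q}\ \sigma_{d+1}\big(\Pi_{E^\perp}U_q\Pi_E\big).$$
The function $\eta_d$ is positively homogeneous. It is continuous because the Grassmannian is compact.

**Lemma 5 (Resolvent estimate).** Suppose that all the inverses $U_q=(I-A_q)^{-1}$ exist. If $\delta_{\rm sw}\le d$, then $\eta_d(U)\le n$.

*Proof.* Take a complete realization and a sw-stable tuple $F_q=\tilde A_q+GK_q$, where each $K_q$ has at most $d$ rows. Take $\mathcal R$ and $\pi$ from Lemma 1(2), and the norm $W$ from (1). Since $(I-F_q)^{-1}=\int_0^\infty e^{-t}e^{tF_q}\,dt$,
$$W(z)\le W\big((I-F_q)z\big)\qquad\text{for all }z.\tag{11}$$

Let $V(x)=\min\{W(z):z\in\mathcal R,\ \pi z=x\}$ be the quotient norm. By John's ellipsoid theorem, there is a symmetric $T\succ0$ with
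$$|Tx|\le V(x)\le\sqrt n\,|Tx|.$$
Lift each $T^{-1}e_i$ to a vector of $\mathcal R$ of $W$-norm at most $\sqrt n$. This defines a linear map $\rho:\mathbb R^n\to\mathcal R$ with $\pi\rho=I$ and $W(\rho y)\le n|Ty|$.

The subspace $Z_q=\mathcal R\cap\ker K_q$ has codimension at most $d$ in $\mathcal R$, and $F_q=\tilde A_q$ on it. Since $I-F_q$ is injective, $(I-F_q)Z_q$ is also a subspace of $\mathcal R$ of codimension at most $d$. Its preimage $Y_q$ under $\rho$ therefore has codimension at most $d$ in $\mathbb R^n$.

For $y\in Y_q$, write $\rho y=(I-F_q)z$ with $z\in Z_q$. Applying $\pi$ gives $\pi z=U_qy$. By (11),
$$|TU_qy|\le W(z)\le W(\rho y)\le n|Ty|.$$

Let $E$ be spanned by orthonormal eigenvectors for the $h$ smallest eigenvalues of $T$, and let $t$ be the largest of these eigenvalues. For $y\in E\cap Y_q$,
$$t\,|\Pi_{E^\perp}U_qy|\le|TU_qy|\le n|Ty|\le nt\,|y|.$$
The subspace $E\cap Y_q$ has codimension at most $d$ in $E$. The min–max formula for singular values now gives $\sigma_{d+1}(\Pi_{E^\perp}U_q\Pi_E)\le n$ for every $q$. ∎
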